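# Minimax Density Estimation for Autoregressive Conditional Durations: The Boundary Determines the Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel estimators of the marginal density of a positive time series typically have an integrated squared error of order $n^{-4/5}$, as for independent data. We determine what can be achieved when the series follows a stationary autoregressive conditional duration model with known orders $p,q\ge1$, unknown positive and identifiable coefficients, and an unknown innovation density. This density must have a moment of order greater than two and be of order $x^{a-1}$ near zero. No smoothness is assumed. Over a nonparametric neighbourhood of any such model, the minimax rate in probability is $n^{-1/2}$ for the integrated absolute error. For the integrated squared error it is $1/n$ if $a>1$, $(\log n)/n$ if $a=1$, and $n^{-(2a-1)/a}$ if $1/2<a<1$. One estimator attains all these rates without knowing $a$. When the innovation density has a finite positive limit at zero, we find the exact local minimax constant. We prove that this constant becomes infinite if the series is replaced by independent draws from the same marginal density.

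*Key words:* Autoregressive conditional duration, Boundary problem, Gamma kernel, Minimax rate, Nonparametric density estimation.

## 1 Introduction

Durations between financial transactions are positive, strongly dependent and concentrated near zero. Symmetric kernels estimate the density of such data poorly at the origin, and Chen (2000) proposes gamma kernels as a remedy. Bouezmarni and Rombouts (2006) carry this estimator over to $\alpha$-mixing series. For twice differentiable densities they obtain a mean integrated squared error of order $n^{-4/5}$. See Ouimet (2026) for minimax properties of gamma kernels over Hölder classes. In this theory smoothness sets the rate, the boundary is a source of bias, and the best one hopes of dependence is that it does no harm.

The leading example of Bouezmarni and Rombouts is the autoregressive conditional duration (ACD) model of Engle and Russell (1998). Its marginal density has no known closed form, and they approximate it by a long simulation. Their innovation densities vanish at zero, are positive at zero, or have a pole there. This design raises three questions. How accurately can the marginal density be estimated? What does the boundary cost? Is the dependence a handicap at all?

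It is known that structure can improve on kernel rates. Frees (1994) and Giné and Mason (2007) obtain root-$n$ estimators for densities of functions of several independent variables, and Schick and Wefelmeyer (2007) treat linear processes. Schick and Wefelmeyer (2009) show that this rate can be lost when a square integrability condition fails. Two papers are closest to ours. Delaigle, Meister and Rombouts (2016) estimate the density of the log-volatility of a GARCH(1,1) process at the root-$n$ rate by an iterative procedure, and derive smoothness properties of that density. Truquet (2019), following Zhao (2010), proves root-$n$ consistency for the marginal density of GARCH processes. His result assumes a bounded innovation density with two bounded derivatives, and holds on compact intervals that exclude the origin. For durations, the excluded region is the one of main interest.

In this paper we answer the three questions for stationary, identifiable ACD models of any orders $p,q\ge1$ with positive coefficients. The innovation density needs a moment of order above two and must be of order $x^{a-1}$ near zero, but it may be discontinuous everywhere. We find the minimax rates for the integrated absolute error, the integrated squared error and the relative error near the boundary. They depend on the model only through $a$. For an innovation density with a finite positive limit at zero we also find the exact constant, and we show that no estimator based on an independent sample of the same size matches the rate. To our knowledge, neither these rates nor the lower bounds were known.

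The main tool is a stability theorem. It says that the density of the conditional duration is smooth, and is a locally Lipschitz function of the innovation law even when that law is measured in a weak distance. The proof splits the innovation density into a smooth part and a small remainder. Such splittings go back to Prokhorov (1952), and are combined with integration by parts by Bally and Caramellino (2016). We also use Lindeberg's replacement method, and the lower bound methods of Le Cam and Assouad, for which see Tsybakov (2009).

Section 2 defines the estimator and Section 3 states its convergence properties. Section 4 applies them to standard models, and Section 5 concludes. All proofs are in the Appendix.

## 2 Stationary kernel estimator

Let $\varepsilon_i$ be i.i.d. positive variables with mean one, density $g$ and distribution function $G$. We observe $X_1,\dots,X_n$ from the stationary solution of

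$$X_i=\psi_i\varepsilon_i,\qquad \psi_i=\omega+\sum_{j=1}^p\alpha_jX_{i-j}+\sum_{j=1}^q\beta_j\psi_{i-j}.\tag{1}$$

The orders $p,q\ge1$ are known. The parameter $\theta=(\omega,\alpha_1,\dots,\beta_q)$ lies in a compact convex set $\Theta$ on which all coordinates are positive and $\sum_j\beta_j<1$. The vector $Y_i=(\psi_i,\dots,\psi_{i-q+1},X_{i-1},\dots,X_{i-p+1})^\top$ satisfies

$$Y_i=\omega\iota+A(\varepsilon_{i-1})Y_{i-1},\tag{2}$$

where $\iota$ is the first unit vector. The entries of the matrix $A(t)$ are affine in $t$ and in $\theta$, with non-negative coefficients.

Let $\pi$ be the density of $\psi_i$. Since $\psi_i$ and $\varepsilon_i$ are independent, the density of $X_i$ is

$$f(x)=\int_0^\infty\frac1t\,\pi\Big(\frac xt\Big)g(t)\,dt.\tag{3}$$

Thus $f$ is the innovation density smoothed by an asymmetric kernel that the model itself supplies. We estimate it in three steps.

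First, for $\vartheta\in\Theta$ put $c_0(\vartheta)=\omega/(1-\sum_j\beta_j)$ and $\sum_{k\ge1}c_k(\vartheta)z^k=\sum_j\alpha_jz^j/(1-\sum_j\beta_jz^j)$. Let $\tilde\psi_i(\vartheta)=c_0(\vartheta)+\sum_{k=1}^{i-1}c_k(\vartheta)X_{i-k}$. The quasi maximum likelihood estimator and the residuals are

$$\hat\theta\in\arg\min_{\vartheta\in\Theta}\sum_{i=1}^n\Big\{\log\tilde\psi_i(\vartheta)+\frac{X_i}{\tilde\psi_i(\vartheta)}\Big\},\qquad\hat\varepsilon_i=\frac{X_i}{\tilde\psi_i(\hat\theta)}.$$

Second, let $\hat g$ be the average of the $n$ gamma densities with shape $1/b$ and mean $\hat\varepsilon_i$. We take $b=n^{-2/3}$, although any $b$ with $nb\to\infty$ and $nb^2=O(1)$ gives the same results.

Third, let $\hat\pi$ be the stationary density of $\psi_i$ in model (1) with parameter $\hat\theta$ and innovation density $\hat g$. The stationary kernel estimator is

$$\hat f(x)=\frac1n\sum_{i=1}^n\frac1{\hat\varepsilon_i}\,\hat\pi\Big(\frac{x}{\hat\varepsilon_i}\Big).\tag{4}$$

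If the fitted model has no continuous stationary density we put $\hat f=0$. Under the conditions below, the probability of this event tends to zero. Otherwise $\hat f$ is a probability density on $(0,\infty)$. Its kernel does not shrink with $n$. The gamma smoothing only serves to make the fitted innovation law absolutely continuous.

## 3 Convergence properties

We fix a reference model $(\theta_0,g_0)$, which the estimator does not use.

**Condition 1.** (condition on the dynamics)

The point $\theta_0$ is interior to $\Theta$, and its polynomials $\sum_j\alpha_jz^j$ and $1-\sum_j\beta_jz^j$ have no common root. The Lyapunov exponent $\lim_k k^{-1}E\log\|A(\varepsilon_1)\cdots A(\varepsilon_k)\|$ is negative.

The last requirement is the condition for strict stationarity of Bougerol and Picard (1992). It holds if $\sum_j\alpha_j+\sum_j\beta_j<1$, but it also allows $EX_i=\infty$.

**Condition 2.** (condition on the innovations)

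For some $\kappa>2$ we have $\int t^\kappa g_0(t)dt<\infty$. For some positive $a,x_0,L_1,L_2$,

$$L_1t^{a-1}\le g_0(t)\le L_2t^{a-1},\qquad 0<t\le x_0.$$

The first theorem concerns the density $K(u)=e^u\pi(e^u)$ of $\log\psi_i$. We write $|\cdot|$ for the maximum norm and $\|h\|_w=\int_0^\infty(1+t)|h(t)|dt$. For $s\in(0,1)$ define

$$d(G,\bar G)=\sup\Big\{\Big|\int\varphi\,d(G-\bar G)\Big|:\ |\varphi'(t)|\le t^{s-1},\ |\varphi''(t)|\le t^{s-2}\text{ for all }t>0\Big\}.$$

**Theorem 1.** (smoothness and stability)

*Under Condition 1 there is an $s\in(0,1)$ such that, for every integer $m\ge0$, there are $\eta_m,C>0$ with the following property. Let $\theta,\bar\theta$ be within $\eta_m$ of $\theta_0$. Let $g,\bar g$ be probability densities, not necessarily of mean one, within $\eta_m$ of $g_0$ in $\|\cdot\|_w$. Then both models have stationary solutions, $K$ and $\bar K$ are $m$ times continuously differentiable, and for $0\le l\le m$ and all $u$,*

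$$|K^{(l)}(u)|\le Ce^{-su},\qquad|K^{(l)}(u)-\bar K^{(l)}(u)|\le Ce^{-su}\{|\theta-\bar\theta|+d(G,\bar G)\}.\tag{5}$$

In particular, $\pi$ and $f$ are infinitely differentiable on $(0,\infty)$ in every model satisfying Condition 1, however rough its innovation density. The smoothing in (3) acts on the logarithmic scale, so it does not remove the difficulty at zero.

Let $\mathcal P$ be the class of models $(\theta,g)$, with $g$ a density of mean one, such that

$$|\theta-\theta_0|\le\eta,\qquad\int(1+t)^\kappa|g-g_0|\,dt\le\eta,\qquad\tfrac12L_1t^{a-1}\le g(t)\le2L_2t^{a-1}\ \text{ on }(0,x_0].$$

Here $\eta>0$ is a sufficiently small constant that depends on the reference model but not on $n$. The symbol $O_P$ is always uniform over $\mathcal P$. We say that $\hat f$ *attains the minimax rate* $r_n$ for a loss $\mathcal L$ if $\mathcal L(\hat f,f)=O_P(r_n)$ and, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\tilde f}\ \sup_{\mathcal P}P\{\mathcal L(\tilde f,f)\ge cr_n\}>0,$$

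where the infimum is over all estimators. All our lower bounds remain true when $\theta$ is known.

**Theorem 2.** (integrated absolute and squared error)

*Suppose that Conditions 1 and 2 hold.*

*(i) For the loss $\int_0^\infty|\tilde f-f|$, the estimator $\hat f$ attains the minimax rate $n^{-1/2}$.*

*(ii) If $a>1/2$, then for the loss $\int_0^\infty(\tilde f-f)^2$ it attains the minimax rate*

$$r_n=\begin{cases}n^{-1}&\text{if }a>1,\\ n^{-1}\log n&\text{if }a=1,\\ n^{-(2a-1)/a}&\text{if }1/2<a<1.\end{cases}\tag{6}$$

For $a\le1/2$ the density $f$ is not square integrable. The rate (6) is parametric exactly when the density vanishes at the boundary, and it is faster than $n^{-4/5}$ whenever $a>5/6$. The next theorem shows how the accuracy deteriorates on the way to zero.

**Theorem 3.** (boundary region and asymptotic normality)

*Under Conditions 1 and 2 there is an $x_1>0$ such that the following hold.*

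*(i) $\sup_{x\ge x_1}|\hat f(x)-f(x)|=O_P(n^{-1/2})$.*

*(ii) Let $n^{-1/a}\le x_n\le x_1$. The estimator $\hat f$ attains the minimax rate $(nx_n^a)^{-1/2}$ for each of the losses $|\tilde f(x_n)/f(x_n)-1|$ and $\sup_{x_n\le x\le x_1}|\tilde f(x)/f(x)-1|$.*

*(iii) If $x_n\to0$ and $nx_n^a\to\infty$, then in each model of $\mathcal P$,*

$$\sqrt n\,\frac{\hat f(x_n)-f(x_n)}{\hat V(x_n)^{1/2}}\to N(0,1),\qquad\text{where }\hat V(x)=\frac1n\sum_{i=1}^n\frac{1}{\hat\varepsilon_i^2}\,\hat\pi^2\Big(\frac x{\hat\varepsilon_i}\Big).$$

Part (iii) gives confidence intervals near the boundary. They need no bias correction, no long-run variance and no knowledge of $a$.

The last theorem treats a density that is finite and positive at zero, the case for which boundary corrections were designed. Let $\mathcal N_n$ be the set of models $(\theta_0,g)$ in which $g$ is a density of mean one with $|g-g_0|\le g_0/\log n$. Put

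$$\mathcal E_n(\tilde f)=\frac n{\log n}\int_0^\infty(\tilde f-f)^2.$$

**Theorem 4.** (exact constant and the value of dependence)

*Suppose that Conditions 1 and 2 hold with $a=1$, and that $g_0(t)\to\gamma\in(0,\infty)$ as $t\to0$. Let $\pi_0$ be the density of $\psi_i$ in the reference model, and let $C^*=\gamma\int_0^\infty\pi_0^2$.*

*(i) For every $\epsilon>0$, $\ \sup_{\mathcal N_n}P\{|\mathcal E_n(\hat f)-C^*|>\epsilon\}\to0$.*

*(ii) For every $B<C^*$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde f}\ \sup_{\mathcal N_n}P\{\mathcal E_n(\tilde f)>B\}>0.\tag{7}$$

*(iii) If $\tilde f$ is instead computed from $n$ independent observations with density $f$, then (7) holds for every finite $B$.*

Parts (i) and (iii) concern the same set of target densities, and in (iii) the estimator may use full knowledge of that set. So the rate $(\log n)/n$ is not explained by the smoothness of $f$ alone. The dependence allows the innovations to be recovered, and they carry more information about $f$ than a random sample from $f$ does.

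## 4 Applications

The statements in this section are asymptotic consequences of Section 3. We report no new simulations.

### 4.1 Conditional durations

The two dependent ACD(1,1) designs of Bouezmarni and Rombouts (2006) have $\alpha_1=0.11$ and $\beta_1\in\{0.80,0.88\}$. With innovations scaled to mean one, they satisfy Conditions 1 and 2. Their three innovation densities fall into the three regimes of (6).

Table 1: Integrated squared error of $\hat f$

| Innovation density | $a$ | Integrated squared error |
|---|---|---|
| Gamma, shape 2 | 2 | $O_P(n^{-1})$ |
| Exponential | 1 | $(1+o_P(1))\,n^{-1}\log n\int\pi^2$ |
| Weibull, shape 0.91 | 0.91 | $O_P(n^{-82/91})$ |

All three rates are faster than $n^{-4/5}$. Their independent design is excluded, because there $\psi_i$ is constant and (3) provides no smoothing.

### 4.2 Squared returns

The squares of a GARCH process satisfy (1). Suppose that Condition 1 holds, and that the return innovations have a moment of order greater than four and a density bounded away from zero and infinity near the origin. Then Condition 2 holds with $a=1/2$. The law of the squared return is therefore estimable at the rate $n^{-1/2}$ in total variation, although its density has a pole.

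## 5 Conclusion

In ACD models satisfying Conditions 1 and 2, the minimax rates for the marginal density depend only on the behaviour of the innovations at zero. When their density has a finite positive limit there, the dependent sample is strictly more useful than an independent one. These gains have a price: unlike the gamma kernel estimator, the estimator (4) relies on a correct specification of the conditional mean. Our upper bounds are also in probability, not in expectation.

Three questions remain open. The first is the case $q=0$, where inequality (9) below fails. The second is the extension to long memory specifications. The third is the efficient constant when $a>1$, to which the estimation of $\theta$ also contributes.

## Appendix

Constants $C,c>0$ and $\rho\in(0,1)$ do not depend on $n$, on $x$ or on the model in the class considered. We write $\omega_-$ for the smallest value of $\omega$ on $\Theta$. Every stationary density $\pi$ vanishes below $\omega_-$.

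### Proof of Theorem 1

*Step 1: two bounds.* Iterating (2) gives $\psi_i=\Psi(\varepsilon_{i-1},\varepsilon_{i-2},\dots)$, where

$$\Psi(t_1,t_2,\dots)=\sum_{k\ge0}P_k,\qquad P_k=\omega\,\iota^\top A(t_1)\cdots A(t_k)\iota.$$

Each $P_k$ is affine in every $t_j$ and is a polynomial of degree at most $k+1$ in $\theta$, with non-negative coefficients.

By Condition 1, $E\log\|A(\varepsilon_1)\cdots A(\varepsilon_N)\|<0$ in the reference model for some $N$. Hence $E\|A(\varepsilon_1)\cdots A(\varepsilon_N)\|^s<1$ for some $s\in(0,1)$. Since $\|A(t)\|\le C(1+t)$, this inequality survives small changes of $\theta$ and small changes in $\|\cdot\|_w$ of the density of each factor. So there is a $\rho<1$, fixed in this proof, such that for all small enough $\eta$,

$$E\|A(t_1)\cdots A(t_k)\|^s\le C\rho^k\tag{8}$$

whenever $|\theta-\theta_0|\le\eta$ and the $t_j$ are independent with densities $g_j$ satisfying $\|g_j-g_0\|_w\le\eta$. In particular the series converges and $E\Psi^s\le C$.

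Let $\Psi_j=\Psi(t_{j+1},t_{j+2},\dots)$ and $D_j=\partial\Psi/\partial t_j$. By (1), $\Psi_{j-1}\ge(\alpha_1t_j+\beta_1)\Psi_j$ for every $j$. Therefore $\omega$ and all terms of lag at least two in the equation for $\Psi_{j-1}$ are at most $C\Psi_j$. This gives $\Psi_{j-1}\le C(1+t_j)\Psi_j$. Differentiating (1) and dropping non-negative terms gives $D_j\ge\alpha_1\Psi_j\prod_{i<j}(\alpha_1t_i+\beta_1)$. Together these imply

$$\Psi\le\Lambda^j(1+t_j)D_j,\tag{9}$$

where $\Lambda\ge1$ depends only on $\Theta$.

*Step 2: splitting.* Let $z=s+\mathrm i\xi$ and $\nu=m+4$. We bound $I=E(\Psi^{z-l}W^l)$ in three cases:

- (a) $l=0$;
- (b) $l=1$ and $W$ is a partial derivative of $\Psi$ with respect to $\theta$;
- (c) $l\in\{1,2\}$, $W=D_j$, and $t_j$ is frozen at a value $t>0$.

In each case $W$ is affine in every free variable, with non-negative coefficients. Let $Q=\Psi^{s-l}W^l$ be the modulus of the integrand. From $\Psi\ge P_k$, $\Psi\ge t_jD_j$ and the subadditivity of $y\mapsto y^s$,

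$$Q\le C\sum_{k\ge0}(k+1)P_k^s\ \text{ in (a), (b)},\qquad Q\le t^{s-l}\sum_{k\ge j}\big(P_k|_{t_j=1}\big)^s\ \text{ in (c)}.\tag{10}$$

Choose an infinitely differentiable $\chi$, supported in some interval $[1/M,M]$, with $\|g_0-\chi\|_w\le\eta$. Write $g_i=\chi+(g_i-\chi)$ for the free variables in turn, and stop at the first occurrence of $\chi$. This gives $I=\sum_iI_i$. In $I_i$, each free variable $t_r$ with $r<i$ is integrated against $g_r-\chi$, the variable $t_i$ against $\chi$, and the later variables against their own densities.

Let $\sigma_i$ be the positive product measure obtained by using $|g_r-\chi|$ for the earlier variables and Lebesgue measure on $[1/M,M]$ for $t_i$. We have $\int\max(1,\|A\|^s)|g_r-\chi|\le C_1\eta$, where $C_1$ depends only on $\Theta$. The free variables after $t_i$ form at most two runs, to which (8) applies. Hence

$$\int P_k^s\,d\sigma_i\le C(C_1\eta/\rho)^i\rho^k,\tag{11}$$

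with $t_j=1$ in case (c). Here $C$ may depend on $\eta$. If $C_1\eta<\rho$, the same estimate shows that the remainder after $i$ splittings tends to zero, which justifies the expansion of $I$.

*Step 3: integration by parts.* As a function of $t_i$, $\Psi^{z-l}$ has the $\nu$-th antiderivative

$$\frac{\Psi^{z-l+\nu}}{D_i^\nu\prod_{r=1}^\nu(z-l+r)}.$$

The product has modulus at least $c(1+|\xi|)^\nu$, because $s$ is not an integer. On $[1/M,M]$ we have $\partial W/\partial t_i\le MW$, so the $\nu$-th derivative of $W^l\chi$ is bounded by $CW^l$. Integrating by parts $\nu$ times and using (9),

$$|I_i|\le C(1+|\xi|)^{-\nu}\Lambda^{i\nu}\int Q\,d\sigma_i.$$

Choose $\eta=\eta_m$ so small that $\Lambda^\nu C_1\eta<\rho$. Summing over $i$ with (10) and (11) gives

$$|I|\le C(1+|\xi|)^{-\nu}\ \text{ in (a), (b)},\qquad|I|\le C\rho^jt^{s-l}(1+|\xi|)^{-\nu}\ \text{ in (c)}.\tag{12}$$

*Step 4: comparison of two models.* Let $\mathcal M_{\theta,g}(z)=E\Psi^z$ when all variables have density $g$. Case (a) gives $|\mathcal M_{\theta,g}(z)|\le C(1+|\xi|)^{-\nu}$. Case (b), integrated along the segment from $\theta$ to $\bar\theta$, gives

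$$|\mathcal M_{\theta,g}(z)-\mathcal M_{\bar\theta,g}(z)|\le C(1+|\xi|)^{1-\nu}|\theta-\bar\theta|.$$

Now let $\varphi_j(t)=E\Psi^z$ when $t_j=t$, the earlier variables have density $g$, and the later ones have density $\bar g$. Replacing one variable at a time,

$$\mathcal M_{\theta,g}(z)-\mathcal M_{\theta,\bar g}(z)=\sum_{j\ge1}\int\varphi_j\,d(G-\bar G).$$

The telescoping sum has this limit by (8) and the inequality $|y^z-\bar y^z|\le|z|s^{-1}|y-\bar y|^s$. By (10) we may differentiate $\varphi_j$ under the expectation. Case (c) then gives $|\varphi_j^{(l)}(t)|\le C\rho^j(1+|\xi|)^{2-\nu}t^{s-l}$ for $l=1,2$. Therefore

$$|\mathcal M_{\theta,g}(z)-\mathcal M_{\bar\theta,\bar g}(z)|\le C(1+|\xi|)^{-m-2}\{|\theta-\bar\theta|+d(G,\bar G)\}.$$

Finally, $\xi\mapsto\mathcal M_{\theta,g}(s+\mathrm i\xi)$ is the Fourier transform of the finite measure $e^{su}P(\log\psi_i\in du)$. Fourier inversion and Leibniz's rule give (5). ∎

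### Three lemmas

The first lemma makes the usual consistency rate of $\hat\theta$ uniform over $\mathcal P$. Its moment bounds follow Berkes, Horváth and Kokoszka (2003) and Francq and Zakoïan (2004). Put $\Delta_i=\log(\hat\varepsilon_i/\varepsilon_i)$.

**Lemma 1.** *We have $|\hat\theta-\theta|=O_P(n^{-1/2})$ and $\max_{i\le n}|\Delta_i|=O_P(1)$. Moreover $|\Delta_i|\le O_P(n^{-1/2})V_i$ simultaneously for $i\le n$, where $V_i\ge1$ is independent of $\varepsilon_i$ and $n^{-1}\sum_iEV_i\le C$.*

*Proof.* Let $\psi_i(\vartheta)=c_0(\vartheta)+\sum_{k\ge1}c_k(\vartheta)X_{i-k}$, so that $\psi_i(\theta)=\psi_i$. For $k\ge1$, $c_k$ is a polynomial of degree at most $k$ with non-negative coefficients, and $c_k\le C\rho^k$ on $\Theta$. Hence $|\partial^lc_k|\le Ck^lc_k$ and $c_k(\theta)\le e^{Ck|\theta-\vartheta|}c_k(\vartheta)$. Also $EX_i^s\le C$, and for every $r\ge1$,

$$c_k(\vartheta)X_{i-k}/\psi_i(\vartheta)\le\min(1,C\rho^kX_{i-k})\le C(\rho^kX_{i-k})^{s/r}.$$

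It follows that

$$U_i=\sup_\Theta\frac{|\partial\psi_i(\vartheta)|+|\partial^2\psi_i(\vartheta)|}{\psi_i(\vartheta)}$$

has bounded moments of all orders. It also follows that $\bar U_i=\sup_{|\vartheta-\theta|\le\delta}\psi_i/\psi_i(\vartheta)$ has a bounded fourth moment for some $\delta>0$.

The difference $\psi_i(\vartheta)-\tilde\psi_i(\vartheta)$ and its first two derivatives are at most $Z\rho^i$ on $\Theta$, where $EZ^s\le C$. Let $\ell_i(\vartheta)=\log\psi_i(\vartheta)+X_i/\psi_i(\vartheta)$. Using $\tilde\psi_i$ changes $\ell_i$ and its first two derivatives by at most $\rho^i$ times a polynomial in $Z,U_i,X_i$. The sum of these changes is $O_P(1)$, so we may work with $\ell_i$.

It suffices to show that every sequence of models $(\theta_n,g_n)$ in $\mathcal P$ has a subsequence along which $\sqrt n(\hat\theta-\theta_n)$ is tight. Take a subsequence with $\theta_n\to\theta_*$ and $G_n\to G_*$ weakly. The law $G_*$ is non-degenerate, with mean one and finite variance, and (8) passes to the limit. For small $\eta$, $\theta_*$ is interior and satisfies the root condition. For such a model, Francq and Zakoïan (2004, proofs of Theorems 2.1 and 2.2) show that $E\ell_i(\vartheta)\in(-\infty,\infty]$ is uniquely minimised at $\theta_*$, and that $E\partial^2\ell_i(\theta_*)$ is positive definite.

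Generate the innovations of all the models from one i.i.d. uniform sequence by quantile transforms. By (8), $X_i$ converges in probability to its value in the limit model, and so does $\psi_i(\cdot)$ in $C^2(\Theta)$. Consider any continuous function of these quantities whose supremum over a compact set of $\vartheta$ is uniformly integrable. By stationarity, its sample mean differs from that of the limit model by $o_P(1)$, uniformly on that set. By the ergodic theorem, it therefore converges uniformly to the expectation in the limit model.

Apply this to $\log\psi_i(\vartheta)+\min\{X_i/\psi_i(\vartheta),M\}\le\ell_i(\vartheta)$. Fix an open neighbourhood of $\theta_*$. By monotone convergence and compactness, for large $M$ the minimum of the limit outside this neighbourhood exceeds $E\ell_i(\theta_*)$. Since $n^{-1}\sum_i\ell_i(\theta_n)=n^{-1}\sum_i(\log\psi_i+\varepsilon_i)\to E\ell_i(\theta_*)$, we obtain $\hat\theta\to\theta_*$ in probability.

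Apply it next to $\partial^2\ell_i$, which near $\theta_*$ is bounded by the uniformly integrable variable $C(1+\varepsilon_i\bar U_i)(1+U_i)^2$. The mean score $n^{-1}\sum_i(1-\varepsilon_i)\partial\psi_i/\psi_i$ at $\theta_n$ is an average of martingale differences and has variance $O(1/n)$. A Taylor expansion gives the tightness.

Finally, $|\Delta_i|\le C|\hat\theta-\theta|U_i+CZ\rho^i$ and $\max_{i\le n}U_i=O_P(n^{1/4})$. Take $V_i=1+U_i+\sqrt n\rho^i$. ∎

The second lemma compares $\hat f$ with the infeasible estimator

$$f_n=\frac1n\sum_{i=1}^nk_i,\qquad k_i(x)=\frac1{\varepsilon_i}\pi\Big(\frac x{\varepsilon_i}\Big)=\frac1xK\Big(\log\frac x{\varepsilon_i}\Big).$$

Let $G_n$ denote from now on the empirical distribution function of $\varepsilon_1,\dots,\varepsilon_n$. We have $E|G_n-G|\le\{G(1-G)/n\}^{1/2}$, $G(t)\le Ct^a$ and $1-G(t)\le Ct^{-2}$. Hence

$$\int_0^\infty|G_n(t)-G(t)|(1+t^s)\frac{dt}t=O_P(n^{-1/2}).\tag{13}$$

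**Lemma 2.** *For large $n$ and a large constant $C_2$, on an event of probability arbitrarily close to one, simultaneously for all $x>0$,*

$$x|\hat f(x)-f_n(x)|\le O_P(n^{-1/2})H_n(x),\qquad H_n(x)=\frac1n\sum_{i=1}^nV_i\Big(\frac{\varepsilon_i}x\Big)^s1\{\varepsilon_i\le C_2x\}.$$

*Moreover,*

$$x|f_n(x)-f(x)|\le CJ_n(x),\qquad J_n(x)=\int_0^{x/\omega_-}|G_n(t)-G(t)|\Big(\frac tx\Big)^s\frac{dt}t.$$

*Proof.* Let $\Gamma$ be a gamma variable with mean one and variance $b$. Then $\hat g$ is the density of $\Gamma$ times a randomly chosen residual. For $\varphi$ as in the definition of $d$, Taylor's formula gives

$$|E\varphi(t\Gamma)-\varphi(t)|\le t^sE\{(\Gamma-1)^2(1+\Gamma^{-2})\}\le Cbt^s.$$

Also $|\varphi(\hat\varepsilon_i)-\varphi(\varepsilon_i)|\le e^{|\Delta_i|}|\Delta_i|\varepsilon_i^s$, and $d(G_n,G)$ is bounded by the integral in (13). By Lemma 1 and $b=O(n^{-1/2})$, the distribution function $\hat G$ of $\hat g$ satisfies $d(\hat G,G)=O_P(n^{-1/2})$.

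Let $g^b$ be the density of $\varepsilon_1\Gamma$. The derivative of the density of $\log\Gamma$ has $L^1$ norm $E|1-\Gamma|/b\le b^{-1/2}$. Therefore

$$\|\hat g-g^b\|_1\le b^{-1/2}\Big\{\frac1n\sum_i|\Delta_i|+\int|G_n-G|\frac{dt}t\Big\}=O_P((nb)^{-1/2}).$$

Both densities have second moments that are $O_P(1)$, so $\|\hat g-g^b\|_w=o_P(1)$ by the Cauchy–Schwarz inequality. Further, $\|g^b-g_0^b\|_w\le\|g-g_0\|_w\le\eta$ and $\|g_0^b-g_0\|_w\to0$. If $\eta\le\eta_1/2$, Theorem 1 thus applies to the fitted model with probability tending to one. It gives

$$\sup_ue^{su}|\hat K(u)-K(u)|=O_P(n^{-1/2}).$$

Now write

$$x\{\hat f(x)-f_n(x)\}=\frac1n\sum_i(\hat K-K)\Big(\log\frac x{\hat\varepsilon_i}\Big)+\frac1n\sum_i\Big\{K\Big(\log\frac x{\hat\varepsilon_i}\Big)-K\Big(\log\frac x{\varepsilon_i}\Big)\Big\}.$$

Both kernels vanish below $\log\omega_-$. On the event $\max_i|\Delta_i|\le\log(C_2\omega_-)$, the first claim follows from Lemma 1 and the bound on $K'$ in (5). The second claim follows from (5) and the identity

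$$x\{f_n(x)-f(x)\}=\int(G_n-G)(t)\,K'\Big(\log\frac xt\Big)\frac{dt}t.\qquad∎$$

We turn to the alternatives used in the lower bounds, all of which have $\theta=\theta_0$. Let $\mathcal H$ be the space of bounded functions $h$ with compact support in $(0,\infty)$ and $\int h(t)dt=\int th(t)dt=0$. It is dense in $L^2(0,\infty)$, because no non-zero affine function is square integrable. Define

$$Th(y)=\int_0^\infty\frac1t\,\pi_0\Big(\frac yt\Big)h(t)\,dt.$$

By the Mellin–Plancherel theorem, $T$ acts on $L^2(0,\infty)$ as multiplication by $E\psi_i^{-1/2+\mathrm i\xi}$. This function of $\xi$ is bounded, real analytic and not identically zero. Hence $T$ is bounded and injective, and has dense range.

For a scale $\tau$ and $h\in\mathcal H$ put

$$\mu_\tau=(\tau^a/n)^{1/2},\qquad h_\tau(t)=\mu_\tau\tau^{-1}h(t/\tau).$$

Fix a finite set $F\subset\mathcal H$ containing zero. Let $\mathcal S\subset[n^{-1/a},\tau_0]$ be either a single scale or a set of powers of two. Here $\tau_0$ is so small that all the $h_\tau$ are supported in $(0,x_0]$. We form $g$ by adding to $g_0$ one term $h_\tau$, with $h\in F$, for each $\tau\in\mathcal S$. The supports have bounded overlap, so

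$$|g-g_0|\le Cg_0\,\max_{h\in F}\|h\|_\infty\,\max_{\tau\in\mathcal S}(n\tau^a)^{-1/2},\tag{14}$$

where $C$ depends on $F$ only through the supports of its elements. We call $g$ *admissible* if $|g-g_0|\le g_0/2$. Since $\sum_{\mathcal S}\mu_\tau=O(n^{-1/2})$, admissible densities define models in $\mathcal P$ for large $n$.

**Lemma 3.** *The following hold uniformly over admissible densities and $\tau\in\mathcal S$.*

*(i) If $g$ and $\bar g=g+h_\tau$ are admissible, with $h\in F$, their marginal densities satisfy*

$$\bar f(x)-f(x)=\mu_\tau\tau^{-1}\phi(x/\tau)+R(x).$$

*Here $\phi\to Th$ uniformly and in $L^2$ as $n\to\infty$, and*

$$|\phi(y)|\le C(1+y)^{-1-s},\qquad|R(x)|\le C\mu_\tau\tau^sx^{a-1},\qquad\|R\|_1\le C\mu_\tau\tau^s.$$

*(ii) Up to an error $o(1)$ in total variation, $(X_1,\dots,X_n)$ can be generated from $n$ independent draws from $g$ by a random map that does not depend on $g$.*

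*Proof.* (i) By (3), the identity holds with

$$\phi(y)=\int\pi(y/t)h(t)\frac{dt}t,\qquad R(x)=\int(\bar\pi-\pi)(x/t)\bar g(t)\frac{dt}t.$$

Since $\int h=0$, we have $d(\bar G,G)\le C\mu_\tau\tau^s$ and $d(G,G_0)=O(n^{-1/2})$. All the bounds now follow from (5), the vanishing of the kernels below $\omega_-$, and $\bar G(t)\le Ct^a$.

(ii) The past enters $(\psi_i)_{i\ge1}$ through $\sum_{k\ge0}\mathbf c_kX_{-k}$, where $\mathbf c_k=(c_{i+k})_{i\ge1}$. For $k\ge m=\max(p,q)$ we have $\mathbf c_k=\sum_j\beta_j\mathbf c_{k-j}$. So $\mathbf c_k=\sum_{l<m}\lambda_{kl}\mathbf c_l$, with $|\lambda_{kl}|\le C\rho^k$. The data are therefore a fixed function of $\varepsilon_1,\dots,\varepsilon_n$ and of the independent vector $\zeta$ with coordinates

$$\zeta_l=X_{-l}+\sum_{k\ge m}\lambda_{kl}X_{-k},\qquad0\le l<m.$$

Given $(X_{-k})_{k\ge m}$, the density of $\zeta$ is a translate of $\prod_{l<m}\psi_{-l}^{-1}g(x_l/\psi_{-l})$. It depends on the conditioning variables through finitely many linear combinations with geometrically decreasing weights. As $g\to g_0$ in $L^1$, these combinations converge in probability under the quantile coupling of Lemma 1. Translations and dilations are continuous in $L^1$. So the conditional densities converge in $L^1$, in probability, and the law of $\zeta$ converges in total variation to its law under $g_0$. We may thus draw $\zeta$ from that law. ∎

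### Proof of Theorem 2

*Upper bounds.* By Fubini's theorem, $\int H_n(x)dx/x\le Cn^{-1}\sum_iV_i$ and $\int J_n(x)dx/x\le C\int|G_n-G|dt/t$. With Lemma 2 and (13), this gives $\|\hat f-f\|_1=O_P(n^{-1/2})$.

Let $a>1/2$, so that $E\varepsilon_i^{-1/2}\le C$. By Minkowski's inequality, the $L^2$ norm of $H_n(x)/x$ is at most $Cn^{-1}\sum_iV_i\varepsilon_i^{-1/2}$. Hence

$$\|\hat f-f_n\|_2^2=O_P(1/n).\tag{15}$$

Note that $\|k_i\|_2^2=\|\pi\|_2^2/\varepsilon_i$, and that $\pi$ is bounded by (5). For a threshold $t_n$, let $Z_i$ be $k_i1\{\varepsilon_i>t_n\}$ minus its mean. Outside an event of probability at most $nG(t_n)$,

$$\Big\|f_n-f-\frac1n\sum_iZ_i\Big\|_2\le\|\pi\|_2\int_0^{t_n}t^{-1/2}dG(t)\le Ct_n^{a-1/2}.\tag{16}$$

Also,

$$E\Big\|\frac1n\sum_iZ_i\Big\|_2^2=\frac1n\Big\{\|\pi\|_2^2\int_{t_n}^\infty\frac{dG(t)}t+O(1)\Big\}.\tag{17}$$

Take $t_n=\delta n^{-1/a}$. Then $nG(t_n)\le C\delta^a$ is arbitrarily small, and both (17) and the square of (16) are $O(r_n)$.

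*Lower bounds.* Take a non-zero $h\in\mathcal H$ and $F=\{0,h\}$. The function $Th$ is continuous and not identically zero. After a dilation of $h$, we may assume that $Th(1)\ne0$. Multiply $h$ by a small constant. By (14), every resulting $g$ is then admissible, and $n\int h_\tau^2/g\le1/4$.

Consider $g$ and $\bar g=g+h_\tau$. By Pinsker's inequality and Lemma 3(ii), the two laws of the data are at total variation distance at most $1/2$ for large $n$. By Lemma 3(i), after reducing $\tau_0$, there is a $\delta\in(0,1)$ such that for large $n$,

$$|\bar f(x)-f(x)|\ge c\mu_\tau/\tau\qquad\text{for }\tau\le x\le(1+\delta)\tau.\tag{18}$$

Under either model chosen with equal probability, any estimator therefore errs by at least half the distance between $f$ and $\bar f$ with probability at least $1/4$, in any given seminorm. The choice $\mathcal S=\{\tau_0\}$ proves the lower bound in (i).

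For (ii), let $\mathcal S$ contain all powers of two in $[n^{-1/a},\tau_0]$. Include each $h_\tau$ independently with probability $1/2$. Put $w_\tau=c\mu_\tau^2/\tau=c\tau^{a-1}/n$, with $c$ small. Conditioning on the other scales and using (18), the event

$$E_\tau=\Big\{\int_\tau^{2\tau}(\tilde f-f)^2\ge w_\tau\Big\}$$

has probability at least $1/4$. The variable $\sum_\tau w_\tau1_{E_\tau}$ is at most $\sum_\tau w_\tau$ and has mean at least $\frac14\sum_\tau w_\tau$. So it exceeds $\frac18\sum_\tau w_\tau$ with probability at least $1/8$. It is a lower bound for the integrated squared error, and $\sum_\tau w_\tau$ is of order $r_n$. ∎

### Proof of Theorem 3

Let $x_1=\min(\tau_0,\omega_-x_0)$, with $\tau_0$ as in (18). We have $f(x)=E\{g(x/\psi_i)/\psi_i\}$ and $c\le E\psi_i^{-a}\le C$. Hence

$$cx^{a-1}\le f(x)\le Cx^{a-1},\qquad0<x\le x_1.\tag{19}$$

Part (i) follows from Lemma 2, since $\sup_xH_n(x)=O_P(1)$ and $\sup_xJ_n(x)=O_P(n^{-1/2})$.

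For (ii), note that $EH_n(x)\le Cx^a$ and $EJ_n(x)\le Cn^{-1/2}x^{a/2}$. Both $x^sH_n(x)$ and $x^sJ_n(x)$ are non-decreasing. So on an interval $[\tau,2\tau]$, each of $H_n$ and $J_n$ is at most twice its value at $2\tau$. Summing over dyadic intervals gives

$$E\sup_{x_n\le x\le x_1}\frac{H_n(x)}{x^a}\le C\log\frac{2x_1}{x_n}\le Cx_n^{-a/2},\qquad E\sup_{x_n\le x\le x_1}\frac{J_n(x)}{x^a}\le C(nx_n^a)^{-1/2}.$$

Lemma 2 and (19) give the upper bound. For the lower bound take $\mathcal S=\{x_n\}$. By (18) and (19), the two densities differ at $x_n$ by a relative amount of at least $c(nx_n^a)^{-1/2}$, and the two-point argument above applies.

For (iii), write $x=x_n$. The variables $xk_i(x)$ are i.i.d. and bounded. Their mean is $O(x^a)$, and their second moment $\varsigma_n^2=x\int\pi^2(y)g(x/y)dy$ is of exact order $x^a$. Since $n\varsigma_n^2\to\infty$, Lindeberg's theorem gives $\sqrt n\,x\{f_n(x)-f(x)\}/\varsigma_n\to N(0,1)$. By Lemma 2, $\sqrt n\,x\{\hat f(x)-f_n(x)\}=O_P(x^a)=o_P(\varsigma_n)$. The proof of Lemma 2 also applies with $K^2$ and $\hat K^2$ in place of $K$ and $\hat K$. It gives $x^2\hat V(x)-\varsigma_n^2=O_P(n^{-1/2}x^{a/2})=o_P(\varsigma_n^2)$. ∎

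### Proof of Theorem 4

*Part (i).* For large $n$, $\mathcal N_n\subset\mathcal P$. Take $t_n=1/(n\sqrt{\log n})$, so that $nG(t_n)\to0$. By (15) and (16), it suffices to study $\|\sum_iZ_i\|_2^2$. Uniformly over $\mathcal N_n$, we have $\int_{t_n}^\infty dG/t\sim\gamma\log n$ and, by (5), $\|\pi\|_2\to\|\pi_0\|_2$. By (17), the mean of $\|\sum_iZ_i\|_2^2$ is $(C^*+o(1))n\log n$. Its variance is at most

$$nE\|Z_1\|_2^4+2n^2E\langle Z_1,Z_2\rangle^2.$$

Here $E\|Z_1\|_2^4\le C/t_n$. Centring does not increase the second moment of the inner product, and $\langle k_1,k_2\rangle\le\|\pi\|_\infty/\max(\varepsilon_1,\varepsilon_2)$. So

$$E\langle Z_1,Z_2\rangle^2\le C\int_{t_n}^\infty G(t)t^{-2}dG(t)\le C\log n.$$

The variance is thus $O(n^2\log n)$, and Chebyshev's inequality proves (i).

*A common reduction for (ii) and (iii).* We use two standard facts, for which see Le Cam and Yang (2000).

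First, suppose that densities $p_n(1+u_{n,v})$, indexed by a finite set of $v\in\mathbb R^N$, satisfy

$$\sup|u_{n,v}|\to0,\qquad n\int u_{n,v}u_{n,\bar v}\,p_n\to v^\top\mathcal I\bar v,\tag{20}$$

with $\mathcal I$ positive definite. Then the experiments of $n$ independent observations converge in Le Cam's distance to the Gaussian shift $N(v,\mathcal I^{-1})$. In particular, Bayes risks for bounded losses converge.

Second, consider estimating a linear image $\mathcal Av$ in this Gaussian shift, with loss $\min(\|\cdot\|^2,M)$ for a Hilbert norm. Finitely supported priors have Bayes risks arbitrarily close to $E\min(\|\mathcal A\mathbf z\|^2,M)$, where $\mathbf z\sim N(0,\mathcal I^{-1})$. This follows from Anderson's lemma for diffuse Gaussian priors, followed by discretisation.

Let $h^1,h^2,\dots\in\mathcal H$ be an orthonormal basis of $L^2(0,\infty)$, and put $h[v]=\sum_{l\le N}v_lh^l$. Let $\mathcal S$ be a set of powers of two in $[n^{-1+\delta},n^{-\delta}]$. Draw independent vectors $v^\tau$, $\tau\in\mathcal S$, from a finitely supported prior, and take $g=g_0+\sum_\tau h[v^\tau]_\tau$. By (14), these densities are admissible and define models in $\mathcal N_n$ for large $n$.

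Fix $\tau$ and reveal the parameters of all other scales, which can only lower the Bayes risk. Write $f_v$ for the marginal density when $v^\tau=v$, and $f_\circ$ for that density when $v=0$. Since $\tau/\mu_\tau=\sqrt{n\tau}$, Lemma 3(i) gives

$$\sqrt{n\tau}\,(f_v-f_\circ)(\tau\,\cdot)\to Th[v]\quad\text{in }L^2[1,2].$$

Under this rescaling, $n\int_\tau^{2\tau}(\tilde f-f_v)^2$ becomes the squared error in $L^2[1,2]$.

Suppose that (20) holds along every sequence of scales and revealed parameters, and let $B_N=E\|Th[\mathbf z]\|^2_{L^2[1,2]}$. Take $B''<B'<B_N$. By the two facts, we can choose $M$ and the prior so that

$$E\min\Big\{n\int_\tau^{2\tau}(\tilde f-f)^2,\,M\Big\}\ge B'$$

for all large $n$, all $\tau\in\mathcal S$ and all estimators. The sum of these truncated losses is at most $M|\mathcal S|$ and has mean at least $B'|\mathcal S|$. Hence

$$P\Big\{n\int(\tilde f-f)^2\ge B''|\mathcal S|\Big\}\ge\frac{B'-B''}M.\tag{21}$$

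It remains to verify (20) and compute $B_N$ in the two experiments.

*Part (ii).* Use all powers of two in $[n^{-1+\delta},n^{-\delta}]$, so that $|\mathcal S|\sim(1-2\delta)\log n/\log2$. By Lemma 3(ii), we may assume that the innovations are observed. We have $n\tau\to\infty$, and $g\to\gamma$ uniformly on the support of $h[v]_\tau$. So (20) holds with $\mathcal I$ equal to $\gamma^{-1}$ times the identity. By Parseval's identity, as $N\to\infty$,

$$B_N=\gamma\sum_{l\le N}\int_1^2(Th^l)^2\ \longrightarrow\ \gamma\int_1^2\!\!\int_0^\infty\frac{\pi_0^2(y/t)}{t^2}\,dt\,dy=C^*\log2.$$

Taking $N$ large and $\delta$ small in (21) proves (ii).

*Part (iii).* Use the powers of two in $[n^{-1+\delta},n^{-1+2\delta}]$, where $\delta$ is fixed and satisfies $(1-2\delta)(1+2s)>1$. Then $n\mu_\tau\tau^s\to0$. By Lemma 3(i),

$$\int_{x_1}^\infty|f_v-f_\circ|\le C\mu_\tau\tau^s=o(1/n).$$

We may therefore replace $f_v$ by $f_\circ$ on $(x_1,\infty)$ and renormalise. This changes the law of the sample by $o(1)$ in total variation.

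On $(0,x_1]$, $f_\circ$ is bounded below by (19), and $f_v/f_\circ\to1$ uniformly. For each $y>0$, $f_\circ(\tau y)$ tends to $\gamma_1=\gamma\int\pi_0(u)du/u$. The remainder in Lemma 3(i) satisfies $n\int_0^{x_1}R^2\to0$. Hence (20) holds with

$$\mathcal I_{lm}=\langle Th^l,Th^m\rangle/\gamma_1,$$

which is positive definite because $T$ is injective.

Let $\phi_1,\phi_2,\dots$ be the Gram–Schmidt orthonormalisation of $Th^1,Th^2,\dots$. Then $B_N=\gamma_1\sum_{l\le N}\int_1^2\phi_l^2$. Since $T$ has dense range, the $\phi_l$ form a basis of $L^2(0,\infty)$. The sum therefore tends to the trace of the projection onto $L^2[1,2]$, which is infinite. As $|\mathcal S|\sim\delta\log n/\log2$, (21) gives (7) for every finite $B$. ∎
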